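# A Fixed-Parameter Approximation Scheme for Separating Lifted TSP Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $C(k)$ be the class of TSP inequalities obtained by triangular lifting from inequalities on $k$ nodes. Carr showed that a most violated member of $C(k)$ can be found by solving $O(n^k)$ linear programs.

We remove $k$ from the exponent of $n$, at the price of an arbitrarily small error. Given any nonnegative rational point, our deterministic algorithm minimizes the ratio of left hand side to right hand side over $C(k)$ to within a factor $1+\varepsilon$. Its running time is $2^{(k/\varepsilon)^{O(1)}}$ times a fixed polynomial. We also show that the error cannot be dropped unless FPT = W[1]: exact separation is W[1]-hard in $k$, even for points of the subtour polytope.

**Key words:** traveling salesman problem, separation, lifting, comb inequalities, parameterized complexity.

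## 1 Introduction

The symmetric *traveling salesman problem* (TSP) asks for a cheapest Hamilton cycle in the complete graph $K_n=(V,E)$. Write $\delta(S)$ for the set of edges with exactly one end in $S$, and $x(D)$ for $\sum_{e\in D}x_e$. Cutting plane methods usually start from the *subtour polytope*, defined by

$$x(\delta(v))=2\quad\text{for all } v\in V, \tag{1}$$

$$x\ge 0,\qquad x(\delta(S))\ge 2\quad\text{for all }\emptyset\ne S\subsetneq V. \tag{2}$$

They then repeatedly solve a *separation problem*: given a point $x$ and a class of valid inequalities, find a member of the class that $x$ violates, if there is one.

Polynomial separation algorithms are known for the 2-matching inequalities [22], for a superclass of the simple combs [14], for a superclass of all combs when the support of $x$ is planar [19], and for maximally violated mod-2 cuts [5]. Combs with $t$ teeth can be separated with $O(n^{2t})$ maximum flow computations [6]. When $t$ is unrestricted, Finet and Drouin-Touchette [13] recently proved comb separation NP-hard, even for half-integral points.

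Carr [7, Theorem 10], [8] treated all inequalities lifted from $k$ nodes at once. This class is called $C(k)$. His algorithm solves one linear program for each of the $\binom nk$ choices of the $k$ nodes, called the *backbone*. He asked how a good backbone could be chosen without trying them all. The local cuts of Applegate, Bixby, Chvátal and Cook [1] also come from small graphs, but those graphs are chosen heuristically. We know of no earlier method with a guarantee for $C(k)$ whose exponent does not grow with $k$.

In this paper we give such a method. Let $\langle x\rangle\ge n$ denote the encoding length of $x$. We prove the following.

(i) For every rational $x\ge0$, an inequality of $C(k)$ whose ratio of left hand side to right hand side is within a factor $1+\varepsilon$ of the minimum can be found, together with its backbone, in time
$$2^{O(k^5\varepsilon^{-3}\log^4(k/\varepsilon))}\,\langle x\rangle^{O(1)}.$$
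This is our main result, Theorem 8. For fixed $\varepsilon$, the time is polynomial for all $k\le(\log n)^{1/6}$. It also gives an exact separation algorithm that runs in fixed-parameter time when $x$ violates $C(k)$ by a fixed margin (Theorem 9).

(ii) If $x$ satisfies (2) and violates a comb with $t$ teeth, a most violated such comb can be found up to an additive error $\eta$ in time $(t/\eta)^{O(t)}\langle x\rangle^{O(1)}$. If $x$ is also half-integral, it can be found exactly in time $t^{O(t)}\langle x\rangle^{O(1)}$ (Theorem 10).

(iii) Exact separation of $C(k)$ is W[1]-hard on the subtour polytope. Under the Exponential Time Hypothesis (ETH), Carr's exponent for the exact problem and the exponent $O(t)$ of $1/\eta$ in (ii) cannot be made sublinear (Theorem 11).

The algorithm has two parts. Section 3 shows that some nearly optimal inequality is a 0 node-lifting of one of a bounded number of small inequalities. Section 4 shows how to find a nearly cheapest 0 node-lifting of a given small inequality.

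## 2 Node Lifting and Backbones

Throughout, $3\le k\le n$. A *semimetric* is a vector $d\in\mathbf R^E_{\ge0}$ satisfying the triangle inequalities, with the convention $d_{vv}=0$. Its *classes* are the maximal sets of vertices at distance zero from one another.

For $B\subseteq V$, let $\tau_B(d)$ be the length of a shortest closed walk through all vertices of $B$. Such a walk can be shortcut to one with at most $|B|$ edges. Since every Hamilton cycle passes through $B$, the inequality

$$d\cdot y\ge\tau_B(d) \tag{3}$$

is valid for the TSP.

We let $C(k)$ be the class of inequalities (3) in which $d$ is a semimetric, $|B|=k$ and $\tau_B(d)>0$. The set $B$ is the *backbone*. Up to scaling and the omission of dominated inequalities, this is the class of simultaneous triangular liftings over which the linear program (32) of [7] optimizes. Define

$$\phi_k(x)=\min\left\{\frac{d\cdot x}{\tau_B(d)}\;:\; d\text{ a semimetric},\ |B|=k,\ \tau_B(d)>0\right\}.$$

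For $x\ge0$ the minimum is attained, since for each $B$ it is the value of a linear program. The point $x$ violates $C(k)$ exactly when $\phi_k(x)<1$. With right hand sides scaled to 2, as in [7], the largest violation is $2-2\phi_k(x)$.

Let $c$ be a metric on a set of $m$ *labels*, and let $\sigma$ map $V$ onto the labels. The semimetric $c^\sigma_{uv}=c_{\sigma(u)\sigma(v)}$ is a *0 node-lifting* of $c$, in the sense of Naddef and Rinaldi [21].

For example, a *comb* has a handle $H$ and an odd number $t\ge3$ of disjoint teeth $T_i$, each meeting both $H$ and $V\setminus H$. Its inequality [17] is

$$y(\delta(H))+\sum_{i=1}^t y(\delta(T_i))\ge 3t+1. \tag{4}$$

The classes of the left hand side are the $2t$ halves of the teeth and, when nonempty, the rest of $H$ and the rest of $V\setminus H$. So the left hand sides of combs with $t$ teeth are exactly the 0 node-liftings of four metrics, each with distances in $\{1,2,3\}$. If $B$ has one vertex in each half of each tooth, then $\tau_B\ge3t+1$, by the validity of (4) on $2t$ nodes. Hence a point that violates (4) violates $C(2t)$.

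We will often use the following standard fact.

**Theorem 1** *Let $x$ satisfy (2). For all lengths $\ell\ge0$, the support of $x$ has a spanning tree of length at most $\ell\cdot x$. Hence a semimetric $d$ has diameter at most $d\cdot x$, and $\tau_V(d)\le2\,d\cdot x$. If the minimum cut of $x$ equals 2, then $1/2\le\phi_k(x)\le1$.*

**Proof:** Let $n_r$ be the number of components formed by the support edges of length at most $r$. If $n_r\ge2$, then by (2) the edges between these components have $x$-weight at least $n_r$. So $\ell\cdot x\ge\int_0^\infty(n_r-1)\,dr$, which is the length of a minimum spanning tree. This bounds the diameter. Doubling the tree bounds $\tau_V(d)$ and gives $\phi_k(x)\ge1/2$. A minimum cut, with a backbone meeting both shores, gives $\phi_k(x)\le1$. □

## 3 From Triangular Lifting to 0 Node-Lifting

We want to replace an optimal semimetric by one with few classes. Some hypothesis is to be expected here. Chen and Tan [11] showed that contracting an arbitrary network to bounded size cannot preserve multicommodity flows to within every factor $1+\varepsilon$, even for six terminals. Our argument depends on the constraints (2).

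A *geodesic* of $d$ is a path in $K_n$ whose length equals the distance between its ends. The distance from a vertex to a path is its distance to the nearest vertex of the path.

We first show that the neighborhood of one geodesic can be merged into few classes at little cost. The random radius and shifted grid used below are familiar from metric rounding; see for instance [4].

**Theorem 2** *Let $x$ satisfy (2), let $d$ be a semimetric with $d\cdot x\le2$, let $P$ be a geodesic, and let $0<\mu\le\rho\le1/2$. There is a semimetric $d'$ such that:*

*(i) $d_{uv}-17\rho\le d'_{uv}\le d_{uv}+\mu$ for all $u,v$, and $d'_{uv}=0$ whenever $d_{uv}=0$.*

*(ii) $d'\cdot x\le d\cdot x+2\mu/\rho$.*

*(iii) The vertices within $d$-distance $3\rho$ of $P$ lie in at most $3/\mu$ classes of $d'$.*

**Proof:** Let $U_r$ be the set of vertices within distance $r$ of $P$. We have $\int_{3\rho}^{4\rho}x(\delta(U_r))\,dr\le d\cdot x\le2$. So some $U=U_r$ with $3\rho\le r\le4\rho$ has $x(\delta(U))\le2/\rho$.

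Let $p(v)$ be the distance from the first vertex of $P$ to $v$. By Theorem 1, $0\le p\le2$. For $u,v\in U$ with nearest vertices $u',v'$ on $P$,

$$d_{uv}\le|p(u')-p(v')|+2r\le|p(u)-p(v)|+16\rho. \tag{5}$$

Choose $\theta$ uniformly in $[0,1)$. Put $g(v)=\mu(\lfloor p(v)/\mu+\theta\rfloor-\theta)$ for $v\in U$, and $g(v)=p(v)$ otherwise. Then $p-\mu<g\le p$. For $u,v\in U$, the expectation of $|g(u)-g(v)|$ is $|p(u)-p(v)|\le d_{uv}$. Define

$$\ell_{uv}=\begin{cases}|g(u)-g(v)|&\text{if }u,v\in U,\\ d_{uv}+\mu&\text{if }uv\in\delta(U),\\ d_{uv}&\text{otherwise.}\end{cases}$$

The expectation of $\ell\cdot x$ is at most $d\cdot x+2\mu/\rho$. Fix a $\theta$ meeting this bound, and let $d'$ be the shortest path semimetric of $\ell$. This gives (ii). The function $g$ takes at most $2/\mu+2\le3/\mu$ values on $U$, which gives (iii).

We have $\ell\le d+\mu$. If $d_{uv}=0$, then $p(u)=p(v)$ and $uv\notin\delta(U)$, so $\ell_{uv}=0$.

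For the lower bound in (i), consider a path from $a$ to $b$. If it avoids $U$, its $\ell$-length is at least $d_{ab}$. Otherwise let $u$ and $v$ be its first and last vertices in $U$. Across every edge, $g$ changes by at most the $\ell$-length of that edge. By (5), the path therefore has $\ell$-length at least

$$d_{au}+|g(u)-g(v)|+d_{vb}\ \ge\ d_{au}+d_{uv}-16\rho-\mu+d_{vb}\ \ge\ d_{ab}-17\rho.\qquad\square$$

The loss in (i) does not depend on the length of $P$, so we want geodesics that pass near many vertices. Local optimality provides them. Fix a set $B$ of $k$ vertices and define

$$F(d)=d\cdot x+2\max\{0,\,1-\tau_B(d)\}.$$

**Theorem 3** *Let $x$ satisfy (2). Let $d$ be a semimetric of diameter at least $2\rho>0$ such that $F(d')\ge F(d)$ for every semimetric $d'\le d$. Then for every nonempty $Z\subseteq V$, some geodesic is within distance $\rho$ of at least $|Z|/(2k)$ vertices of $Z$.*

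**Proof:** For $z\in Z$ put $f_z(v)=\min\{d_{zv},\rho\}$, and let
$$h_{uv}=\sum_{z\in Z}|f_z(u)-f_z(v)|.$$
Every ball of radius less than $\rho$ is a proper subset of $V$. Integrating (2) over these balls gives $h\cdot x\ge2\rho|Z|$.

Consider the total variation of $f_z$ along a geodesic. It is zero if no vertex of the geodesic is at distance less than $\rho$ from $z$. Otherwise let $u$ and $v$ be the first and last such vertices. The variation is then at most
$$(\rho-d_{zu})+d_{uv}+(\rho-d_{zv})\le2\rho.$$
Let $\nu$ be the largest number of vertices of $Z$ within distance $\rho$ of one geodesic. It follows that $h(P)\le2\rho\nu$ for every geodesic $P$.

For small $\alpha>0$ the lengths $d-\alpha h$ are nonnegative. Let $d'\le d$ be their shortest path semimetric. There are finitely many paths, so for small enough $\alpha$ every shortest path is a geodesic of $d$. Thus every distance drops by at most $2\alpha\rho\nu$, and $\tau_B$ drops by at most $2k\alpha\rho\nu$. Therefore
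$$0\le F(d')-F(d)\le-2\alpha\rho|Z|+4k\alpha\rho\nu,$$
which gives $\nu\ge|Z|/(2k)$. □

We now alternate these two steps. Given $0<\varepsilon\le1$, put $\gamma=\varepsilon/12$. Let $N$ be the least positive integer with $N\ge2k\log_2(72kN/\gamma)$, and set

$$\rho=\frac{\gamma}{36kN},\qquad\mu=k\rho^2,\qquad m_0=\left\lceil\frac{3N}{\mu}\right\rceil,\qquad M=\left\lceil\frac{2km_0}{\gamma}\right\rceil. \tag{6}$$

Then $N\mu\le\rho$ and $N=O(k\log(k/\varepsilon))$. Hence
$$m_0=O(k^4\varepsilon^{-2}\log^3(k/\varepsilon)),\qquad M=O(k^5\varepsilon^{-3}\log^3(k/\varepsilon)).$$

**Theorem 4** *Let $x\ge0$ have minimum cut 2. There are a set $B$ of $k$ vertices and a map $\pi:V\to\{0,\dots,M\}^k$ with at most $m_0$ distinct values, such that the semimetric $\bar d_{uv}=\|\pi(u)-\pi(v)\|_\infty$ satisfies*
$$\tau_B(\bar d)>0,\qquad\bar d\cdot x\le M,\qquad\bar d\cdot x\le(1+\varepsilon/2)\,\phi_k(x)\,\tau_B(\bar d).$$

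**Proof:** Write $\phi=\phi_k(x)\in[1/2,1]$. Choose $B$ and $d^0$ attaining it, scaled so that $\tau_B(d^0)=1$. Thus $F(d^0)=\phi$. For any semimetric $d$,

$$F(d)\le\phi+\gamma\quad\Longrightarrow\quad d\cdot x\le\phi+\gamma\ \text{ and }\ \tau_B(d)\ge1-\gamma. \tag{7}$$

The first conclusion is immediate. For the second, if $\tau=\tau_B(d)<1$, then $F(d)\ge\phi\tau+2(1-\tau)\ge\phi+(1-\tau)$.

Let $Z$ be a maximal set of vertices with pairwise $d^0$-distances greater than $\rho$. Since $\tau_V(d^0)\le2$, we have $|Z|\le2/\rho$. Assign to every vertex a *center* in $Z$ within $d^0$-distance $\rho$. For $j=1,\dots,N$, while $Z$ is nonempty, do the following.

(i) Choose $d$ minimizing $F$ over the compact set of semimetrics $d\le d^{j-1}$.

(ii) Take the geodesic $P$ given by Theorem 3, and delete from $Z$ all vertices within $d$-distance $\rho$ of $P$.

(iii) Apply Theorem 2 to $d$ and $P$, and call the result $d^j$.

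We claim that
$$F(d^j)\le\phi+36k\rho j\le\phi+\gamma\qquad\text{and}\qquad d^j\le d^0+j\mu.$$
Suppose this holds for $j-1$. By (7), the semimetric $d$ of step (i) has $d\cdot x\le2$ and diameter at least $(1-\gamma)/k\ge2\rho$. So Theorems 2 and 3 apply. Step (iii) raises $d\cdot x$ by at most $2k\rho$ and lowers $\tau_B$ by at most $17k\rho$. It therefore raises $F$ by at most $36k\rho$. It raises each distance by at most $\mu$, which proves the claim.

The set $Z$ is empty at the end, because
$$\frac2\rho\left(1-\frac1{2k}\right)^N<\frac2\rho\,2^{-N/(2k)}\le1.$$
In the round in which the center of $v$ is deleted, the $d$-distance from $v$ to $P$ is at most $(\rho+N\mu)+\rho\le3\rho$. So all vertices whose centers are deleted in one round are put into at most $3/\mu$ classes. No later step splits a class. The final semimetric thus has at most $m_0$ classes and satisfies the conclusions of (7).

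Put $\zeta=\gamma/(km_0)$. Round each distance down to a multiple of $\zeta$, and take shortest paths. A shortest path needs fewer than $m_0$ edges between classes, so each distance drops by at most $\gamma/k$. Dividing by $\zeta$ gives an integer semimetric $\hat d$ with
$$\hat d\cdot x\le(\phi+\gamma)/\zeta\le M,\qquad\tau_B(\hat d)\ge(1-2\gamma)/\zeta.$$
By Theorem 1, its distances are at most $M$.

Finally, use Fréchet's coordinates $\pi(v)=(\hat d_{bv})_{b\in B}$. Then $\bar d\le\hat d$, with equality on $B$. Since $\phi\ge1/2$,
$$\frac{\bar d\cdot x}{\tau_B(\bar d)}\le\phi\,\frac{1+2\gamma}{1-2\gamma}\le(1+\varepsilon/2)\phi.\qquad\square$$

This proof starts from the optimal backbone, so it is not an algorithm. It does, however, confine the search to the 0 node-liftings of a list of metrics that depends only on $k$ and $\varepsilon$.

## 4 Finding Cheap 0 Node-Liftings

Given a small metric $c$, we look for a surjective labeling $\sigma$ with $c^\sigma\cdot x$ nearly minimum. A labeling *cuts* an edge if the ends of the edge get different labels.

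Our plan comes from work on minimum $k$-cut. Thorup [24] used a spanning tree of which few edges are cut, and Gupta, Lee and Li [18] ran approximate dynamic programs on such trees. Lokshtanov, Saurabh and Surianarayanan [20] obtained an approximation scheme by passing to cuts of logarithmic size and using the tree to limit the number of states.

The *load* $\lambda_T(e)$ of an edge of a spanning tree $T$ is the $x$-weight of the cut between the two components of $T-e$. We want a tree in which the cut edges are few and have small loads. We use two known results. Both give deterministic polynomial algorithms for connected graphs with positive edge lengths.

(a) There is a spanning subgraph whose total length is $O(1)$ times that of a minimum spanning tree, and in which distances grow by a factor $O(\log^2n)$ [9].

(b) Every multigraph has a spanning tree of average stretch $O(\log^3n)$. Here the stretch of an edge is the tree distance between its ends divided by its length [12].

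Bartal, Filtser and Neiman [2] combine results of these two kinds. The passage from stretch to load is due to Räcke [23], and the weight updates below follow Garg and Könemann [16].

**Theorem 5** *There are an absolute integer constant $K$ and an integer $\beta=O(\log^5n)$ with the following property. Given a rational $x$ satisfying (2), one can compute in polynomial time a list of spanning trees such that, for every $D\subseteq E$, some listed tree $T$ has*
$$|D\cap T|\le Kx(D)\qquad\text{and}\qquad\lambda_T(e)\le K\beta\,x(D)\ \text{ for all }e\in D\cap T.$$

**Proof:** We work in the support of $x$, which has $r\ge2$ edges. Put $a_T(e)=1+\lambda_T(e)/\beta$ for $e\in T$, and $a_T(e)=0$ otherwise. We first show how to find, for any positive lengths $\ell$, a tree with

$$a_T\cdot\ell\le K_0\,\ell\cdot x, \tag{8}$$

where $K_0$ is an absolute constant.

Take the subgraph $H$ of (a). By Theorem 1, $\ell(H)=O(\ell\cdot x)$. Route each $x_{uv}$ along a shortest path of $H$, and let $y_e$ be the total routed on $e$. Then $\ell\cdot y=O(\log^2n)\,\ell\cdot x$.

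Replace each edge $e$ of $H$ by $1+\lfloor|E(H)|\,y_e\ell_e/(\ell\cdot y)\rfloor$ parallel copies. This gives at most $2|E(H)|$ edges. Apply (b) to obtain a tree $T\subseteq H$. Writing $\ell_T$ for tree distance, we get
$$\sum_{e\in T}\ell_e\lambda_T(e)=\sum_{uv}x_{uv}\ell_T(u,v)\le\sum_{uv}y_{uv}\ell_T(u,v)=O(\log^3n)\,\ell\cdot y\le\beta\,\ell\cdot x$$
for a suitable $\beta$. Together with $\ell(T)\le\ell(H)$, this proves (8).

Now start with all weights $w_e=1$, and repeat the following until some $w_e\ge r^2$.

(i) Find a tree $T$ satisfying (8) for $\ell_e=w_e/x_e$, and add it to the list.

(ii) Put $\alpha_T=\min_{e\in T}x_e/a_T(e)$, and multiply each $w_e$ by $1+\alpha_Ta_T(e)/x_e$.

Each round doubles some weight, so there are $O(r\log r)$ rounds. Each round multiplies $\sum_ew_e$ by at most $1+K_0\alpha_T$. Hence $\Lambda=\sum_T\alpha_T$ satisfies $r^2\le r\exp(K_0\Lambda)$, so $\Lambda\ge(\ln r)/K_0$.

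At the end, every $w_e$ is less than $2r^2\le r^3$. Since $1+u\ge2^u$ on $[0,1]$, we get $\sum_T\alpha_Ta_T(e)\le3x_e\log_2r$. Therefore
$$\sum_T(\alpha_T/\Lambda)\,a_T\le5K_0\,x.$$
Summing over $D$ shows that some listed tree has $a_T(D)\le5K_0\,x(D)$. Take $K=\lceil5K_0\rceil$. □

When weights are integral and loads are small, the best labeling can be found exactly.

**Theorem 6** *Let $s,f\ge1$ be integers. Let $T$ be a tree and $G$ a multigraph on the same vertices, such that for each $e\in T$ at most $s$ edges of $G$ join the two components of $T-e$. Let $c$ be a metric on $m$ labels. Among the surjective labelings that cut at most $f$ edges of $T$, one minimizing $\sum_{uv\in E(G)}c_{\sigma(u)\sigma(v)}$ can be found, if any exists, in time $(2sf)^{O(f)}$ times a polynomial in the input size.*

**Proof:** Put $A=2sf$. We may assume $m\le f+1\le A$, since otherwise there is no such labeling. Root $T$, and let $V_v$ be the vertex set of the subtree at $v$. The *portals* of $v$ are $v$ itself and the ends in $V_v$ of the edges of $G$ leaving $V_v$. There are at most $s+1$ portals.

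The *rank* of a labeling of $V_v$ is the number of tree edges inside $V_v$ that it cuts. Its *cost* counts the edges of $G$ inside $V_v$. Its *signature* consists of its rank, the set of labels it uses, and its restriction to the portals. We consider only ranks up to $f$.

In a preorder of $T$, every subtree is an interval. So a labeling of rank $j$ changes value at most $2j$ times along this order. It also uses at most $j+1$ labels. The number of signatures of rank $j$ is therefore at most
$$(s+1)^{2j}\,m^{2j+1}\,m^{j+1}\le A^{5j+2}.$$

Working from the leaves up, we store one cheapest labeling for each signature that occurs. Consider a vertex $v$ and fix its label $a$. On the subtree of a child, any labeling may be replaced by the stored one with the same signature. This does not raise the cost or change the signature at $v$. So we use only stored labelings on the children.

Call a child *active* if its subtree is not labeled entirely with $a$. Each active child contributes at least 1 to the rank. Call two children *adjacent* if an edge of $G$ joins their subtrees. A child is adjacent to at most $s$ others. A *block* is a labeling of $V_v$ of the above kind whose active children form a nonempty connected set under this adjacency.

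A given child is active in at most $A^{12j}$ blocks of rank $j$. Indeed, such a block is specified by:

- the number $i\le j$ of active children;
- the set of these children, in at most $s^{2i}$ ways, by walking around a spanning tree of the set;
- the ranks of their stored labelings, in at most $4^j$ ways;
- the stored labelings themselves, in at most $A^{5j+2i}$ ways.

This description also lets us list all blocks.

Two blocks *conflict* if an active child of one is equal or adjacent to an active child of the other. Blocks without conflicts can be superposed, each supplying the labels on its own active subtrees. Since $c_{aa}=0$, their costs add. The signature of the superposition is determined by their signatures. Conversely, splitting the active children into components writes each labeling under consideration as such a superposition. The constant labeling is the empty superposition.

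For each signature of rank $j$, keep only the $A^{14j}$ cheapest blocks, or all of them if there are fewer. Suppose a superposition uses a discarded block of rank $j$. The other blocks have at most $f$ active children in all. These are equal or adjacent to at most $f(s+1)\le A$ children. So the other blocks conflict with at most $A^{12j+1}<A^{14j}$ blocks of rank $j$. Some kept block with the same signature can therefore replace the discarded one, at no greater cost.

It thus suffices to superpose kept blocks. There are at most $A^{21j}$ kept blocks of rank $j$, and hence at most $2^fA^{21f}$ collections of total rank at most $f$. We try them all, for each $a$. At the root, we return the cheapest stored labeling that uses every label. □

To make the weights integral we use the theorem of Beck and Fiala [3]. Suppose each index of a rational vector belongs to at most $\Delta$ sets of a given family. Then the entries can be rounded up or down in polynomial time, so that the sum over each set changes by at most $2\Delta$.

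**Theorem 7** *Let $x$ be rational and satisfy (2), let $M\ge2$ be an integer, and let $0<\eta\le1$. Let $c$ be a metric whose distances between distinct labels lie in $\{1,\dots,M\}$. Let $\mathrm{opt}$ be the minimum of $c^\sigma\cdot x$ over surjective labelings. There is a deterministic algorithm, running in time $(M/\eta)^{O(M)}\langle x\rangle^{O(1)}$, that returns a surjective labeling or nothing. If $\mathrm{opt}\le M$, it returns one with $c^\sigma\cdot x\le\mathrm{opt}+\eta$.*

**Proof:** By (2), $\mathrm{opt}>M$ if there are more than $M$ labels, and in that case we return nothing. Otherwise put $f=KM$ and do the following for each tree $T$ of Theorem 5.

Contract all tree edges of load greater than $\beta f$, adding up parallel $x$-weights. The remaining loads do not change. Number the remaining vertices in preorder, and put
$$h=\lceil\log_2n\rceil+1,\qquad q=\lceil16(2f+1)^2Mh^4/\eta\rceil.$$

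Each pair $u<v$ lies in at most $h^2$ products of two dyadic intervals. Apply the Beck–Fiala theorem to $qx$ and this family, obtaining an integer vector $z\ge0$. Every interval is a disjoint union of at most $2h$ dyadic intervals. So the weights between any two disjoint intervals $I$ and $J$ satisfy

$$|z(I,J)-q\,x(I,J)|\le8h^4. \tag{9}$$

Let $G$ have $z_{uv}$ copies of each edge $uv$. A subtree is an interval, and its complement consists of at most two intervals. By (9), Theorem 6 applies with $s=q\beta f+16h^4$. Run its algorithm and undo the contractions. Among the labelings found for all the trees, return one minimizing $c^\sigma\cdot x$.

Suppose $\mathrm{opt}\le M$. The edges cut by an optimal labeling have $x$-weight at most $M$. So for some listed tree, this labeling cuts at most $f$ tree edges, none of which is contracted. Any labeling that cuts at most $f$ tree edges is constant on each of at most $2f+1$ intervals. By (9), it satisfies
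$$|c^\sigma\cdot z/q-c^\sigma\cdot x|\le(2f+1)^2M\cdot8h^4/q\le\eta/2.$$
The labeling found for this tree therefore has $c^\sigma\cdot x\le\mathrm{opt}+\eta$.

Finally, $(2sf)^{O(f)}=(M/\eta)^{O(M)}(\ln n)^{O(M)}$. The inequality $(\ln n)^j\le j!\,n$ bounds the last factor by $M^{O(M)}n$. □

## 5 Separating the Lifted Inequalities

We can now prove the main theorem. It assumes neither (1) nor (2).

**Theorem 8** *There is a deterministic algorithm that, given a rational $x\ge0$, an integer $3\le k\le n$ and a rational $0<\varepsilon\le1$, finds a backbone $B$ and an inequality $d\cdot y\ge\tau_B(d)$ of $C(k)$ with*
$$\frac{d\cdot x}{\tau_B(d)}\le(1+\varepsilon)\,\phi_k(x).$$
*Its running time is $2^{O(k^5\varepsilon^{-3}\log^4(k/\varepsilon))}\langle x\rangle^{O(1)}$, where both hidden constants are absolute.*

**Proof:** Compute a minimum cut of $x$. If its value is zero, return its cut inequality, with any backbone meeting both shores. Otherwise scale $x$ so that the minimum cut is 2. This scales all ratios by the same factor.

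Take $m_0$ and $M$ from (6). List all subsets of $\{0,\dots,M\}^k$ with between 2 and $m_0$ points, each with its $\ell_\infty$ metric $c$. For each $c$, find by enumeration a set $B'$ of at most $k$ labels maximizing $\tau_{B'}(c)$, and run Theorem 7 with $\eta=\varepsilon/2$.

If a labeling $\sigma$ is returned, choose one vertex with each label in $B'$, and add arbitrary vertices to obtain a backbone of size $k$. Together with $c^\sigma$, this defines an inequality of $C(k)$ with right hand side $\tau_{B'}(c)$. Return the inequality of smallest ratio.

To prove the guarantee, take $\pi$, $\bar d$ and $B$ from Theorem 4, and put $\tau=\tau_B(\bar d)$. The image of $\pi$ is on our list. For its metric we have $\mathrm{opt}\le\bar d\cdot x\le M$ and $\tau_{B'}(c)\ge\tau$. Also $\tau\ge2$, because $\bar d$ is integral and $\tau>0$. The ratio obtained is thus at most
$$(1+\varepsilon/2)\phi_k(x)+\frac{\varepsilon}{2\tau}\le(1+\varepsilon)\phi_k(x),$$
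since $\phi_k(x)\ge1/2$.

The list has at most $(M+1)^{km_0}=M^{O(M)}$ members, and each takes time $M^{O(M)}\langle x\rangle^{O(1)}$. The bound on $M$ following (6) gives the stated time. □

With right hand sides scaled to 2, the inequality returned has violation within $2\varepsilon$ of the maximum whenever $x$ violates $C(k)$. In particular, solving Carr's linear program for the single backbone returned comes within $2\varepsilon$ of solving it for all $\binom nk$ backbones.

We need not know the size of the violation in advance.

**Theorem 9** *There is an exact separation algorithm for $C(k)$ on rational points $x\ge0$ whose time is at most a constant times that of Carr's algorithm. If $\phi_k(x)=1-\xi<1$, it returns a violated inequality within time $2^{O(k^5\xi^{-3}\log^4(k/\xi))}\langle x\rangle^{O(1)}$.*

**Proof:** Alternate the steps of Carr's algorithm with those of Theorem 8, run for $\varepsilon=1,\frac12,\frac14,\dots$. Stop when Carr's algorithm ends or a violated inequality appears. The first $\varepsilon\le\xi$ exceeds $\xi/2$, and for it $(1+\varepsilon)(1-\xi)<1$. □

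For the 0 node-liftings of a prescribed inequality, Section 3 is not needed and the dependence on the error is better. We state this for combs.

**Theorem 10** *Let $x$ be rational and satisfy (2), and suppose it violates a comb inequality with $t$ teeth. For $0<\eta\le1$, a comb with $t$ teeth whose violation is within $\eta$ of the largest can be found in time $(t/\eta)^{O(t)}\langle x\rangle^{O(1)}$.*

*For points satisfying (2) whose entries are multiples of $1/q$, combs with $t$ teeth can be separated exactly, and a most violated one found, in time $(tq)^{O(t)}\langle x\rangle^{O(1)}$.*

**Proof:** Apply Theorem 7 with $M=3t+1$ to the four metrics described after (4), and keep the best comb. For the second statement take $\eta=1/(2q)$. All left hand sides are multiples of $1/q$, so this finds a most violated comb whenever one is violated. □

## 6 Hardness of Exact Separation

We now show that the error in Theorem 8 is needed. Deciding whether a graph on $N$ vertices has a clique of size $\kappa$ is W[1]-hard in $\kappa$. Under ETH, it cannot be done in time $g(\kappa)N^{o(\kappa)}$ for any computable $g$ [10].

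Encoding a clique as a small shore of a cheap cut is a standard device; compare [15, 18]. The additional work here is to show that, when there is no clique, *every* inequality of $C(k)$ is satisfied.

**Theorem 11** *It is W[1]-hard in $k$ to decide whether a point of the subtour polytope violates $C(k)$. Under ETH, this cannot be decided in time $g(k)\langle x\rangle^{o(k)}$, and the guarantee of Theorem 8 cannot be met in time $g(k)(\langle x\rangle/\varepsilon)^{o(k)}$, for any computable $g$. The same statements hold for combs with $t$ teeth and the first guarantee of Theorem 10, with $t$ and $\eta$ in place of $k$ and $\varepsilon$.*

**Proof:** Let $\Gamma$ be a graph on $\{1,\dots,N\}$ with $r$ edges. We may assume $\kappa\ge2$ and $r\ge\binom\kappa2$. Put
$$t=2\kappa+3,\qquad k=2t,\qquad\theta=\frac1{2r}.$$

*The point.* Take *hubs* $0,1,\dots,N,\infty$, joined by edges of weights
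$$w_{pq}=\theta\ \ (pq\in E(\Gamma)),\qquad w_{0p}=\theta\deg_\Gamma(p),\qquad w_{0\infty}=2\theta\left(\tbinom\kappa2-1\right).$$
All these weights are at most 1. If $S\subseteq\{1,\dots,N\}$ spans $e(S)$ edges of $\Gamma$, then

$$w(\delta(S\cup\{0\}))=1+2\theta\left(\tbinom\kappa2-1-e(S)\right). \tag{10}$$

For $|S|\le\kappa$, this is less than 1 exactly when $S$ is a $\kappa$-clique.

A *thread* of a hub $p\ne\infty$ is a path $p,u,v,\infty$, with two new inner vertices and three edges of weight 1. Give hub 0 three threads, and give each of the hubs $1,\dots,N$ two threads. Call the resulting weighted graph $G$.

Put $R=2N+4$. The weighted degree $D_p$ of each hub in $G$ is at most $2R$. Replace each hub by a *cluster* of $R$ vertices. Spread the weight of each edge of $G$ evenly over the corresponding pairs of new vertices. Spread the weight $R-D_p/2$ evenly over the pairs inside cluster $p$. This defines a point $x\ge0$ on $O(N^2)$ vertices, with encoding length polynomial in $N$. It satisfies (1).

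*A clique gives a violated comb.* Let $S$ be a $\kappa$-clique. The hubs in $S\cup\{0\}$ have $t$ threads. Take their inner pairs $\{u,v\}$ as teeth. Let the handle consist of the clusters of these hubs and the $t$ vertices $u$. By (10), the left hand side of (4) is $3t+1-2\theta$. So $x$ violates a comb with $t$ teeth, and $\phi_k(x)\le1-2\theta/(3t+1)$.

*Closed walks through a backbone.* Let $B$ be a set of vertices. Suppose either that $|B|=2$, or that $|B|\le k$ and $\Gamma$ has no $\kappa$-clique. We construct a random closed walk through $B$ that uses each edge $e$ exactly $x_e$ times in expectation.

Call a hub $p\ne\infty$ *rigid* if all inner vertices of its threads lie in $B$. The hub $\infty$ is not rigid. We choose a random path $Q$, using edges between hubs, from 0 to a hub that is not rigid.

If 0 is not rigid, let $Q$ be the trivial path. This covers the case $|B|=2$. If 0 is rigid, then at most $\kappa$ other hubs are rigid, since $k=4\kappa+6$. By (10) and the max-flow min-cut theorem, the capacities $w$ carry a unit flow from 0 to the hubs that are not rigid. Decompose this flow into paths, and choose $Q$ with probabilities equal to the path flows. In either case, each edge $e$ lies on $Q$ with probability at most $w_e$.

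Take $Q$ together with one copy of every thread, and let $p$ be the last hub of $Q$. If $p=\infty$, all degrees are even. Otherwise exactly $p$ and $\infty$ have odd degree.

In the latter case, some thread of $p$ has an inner vertex outside $B$. Its other inner vertex splits the thread into two paths. Replace the thread by two copies of one of these paths, each chosen with probability $1/2$. All degrees are now even, and each thread edge still has expected multiplicity 1. Every hub other than $\infty$ keeps an intact thread. So, apart from a possible isolated inner vertex outside $B$, the multigraph is connected.

For each edge $e$ between hubs, add two copies of $e$ with probability $(w_e-\Pr[e\in Q])/2$. The expected multiplicities are now exactly the weights of $G$. Take an Euler tour. Each hub has degree at most $3N+7$, so the number $j_p$ of visits to hub $p$ satisfies $1\le j_p\le R$. Its expectation is $D_p/2$.

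Independently for each hub $p$, order its cluster uniformly at random, and split this order into $j_p$ nonempty consecutive paths of predetermined sizes. Substitute these paths for the visits to $p$. The resulting closed walk passes through every cluster vertex, and hence through all of $B$.

Each use of an edge of $G$ becomes a uniformly random one of its corresponding pairs. Inside cluster $p$ the walk uses $R-j_p$ edges, each uniformly distributed. The expected edge multiplicities are therefore $x$, as required.

*Consequences.* Given a cut, take $B$ to be one vertex from each shore. The walk crosses the cut at least twice, so $x$ always satisfies (2).

Suppose $\Gamma$ has no $\kappa$-clique. For every backbone $B$ and every semimetric $d$, the walk has length at least $\tau_B(d)$ and expected length $d\cdot x$. So $x$ satisfies $C(k)$, and with it all combs with $t$ teeth.

This proves the statements on exact separation, since $k$ and $t$ are linear in $\kappa$. The two cases are also distinguished by the guarantee of Theorem 8 with $\varepsilon=2\theta/(3t+1)$, and by that of Theorem 10 with $\eta=\theta$. Both $1/\varepsilon$ and $1/\eta$ are polynomial in $N$, which gives the remaining statements. □

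## 7 Conclusion

A nearly best backbone for $C(k)$ can be found in time whose exponent in $n$ depends on neither $k$ nor the accuracy. A best backbone cannot, unless FPT = W[1]. Thus Theorem 8 does not improve the worst case of exact separation, and Theorem 11 shows that under ETH no sublinear exponent is possible there.

The dependence on $k$ and $\varepsilon$ in Theorem 8 is far too large for use in branch-and-cut. It comes from the value of $M$ in Theorem 4, so a smaller bound there would speed up the algorithm directly. We do not know whether time $(k/\varepsilon)^{O(k)}\langle x\rangle^{O(1)}$, the analogue of our bound for combs, is possible for all of $C(k)$. We also do not know whether exact separation of $C(k)$ is fixed-parameter tractable for half-integral points, or for points with planar support. The points built in Theorem 11 have small entries and dense clusters, so they leave both cases open.
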